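# A Short Proof of Stability for Graph Scattering with Adaptive Diffusion Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph scattering networks extract features by alternating diffusion wavelets with a pointwise nonlinearity. The main theorem of *Graph Scattering Networks with Adaptive Diffusion Kernel* asserts that these features are stable under changes of a left-stochastic diffusion operator. We give a short, elementary stability proof that assumes neither self-adjointness nor a common stationary distribution. The theorem is false as printed: its distance and node labelling must be read as in its proof, and its constant is too small when the gap $\beta$ is close to $1$. With this reading, we obtain the printed inequality on $n$ nodes whenever $n(1-\beta)^2\ge6$ or $\beta\le1/14$. For all $n$ and $\beta$, it holds with the factor $(1-\beta)^2$ replaced by $\max\{(1-\beta)^2,6/n\}$. A correction of order $1/n$ is necessary.

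## 1 INTRODUCTION

Scattering transforms model convolutional networks by cascades of wavelet filters, whose response to deformations can be bounded rigorously (Mallat (2012)). Diffusion wavelets (Coifman & Maggioni (2006)) carry the construction over to graphs. Gama et al. (2019) studied its stability for symmetric diffusions, and Gao et al. (2019) developed a version based on random walks.

The manuscript *Graph Scattering Networks with Adaptive Diffusion Kernel*, cited below as AGSN, learns the diffusion from data. Its operators need not be symmetric, and their stationary distributions vary with the graph. Its Theorem 4.1 claims that $m$-layer scattering representations satisfy

$$\|\Phi_G(x)-\Phi_{G'}(x)\|^2\le\sum_{k=0}^{m-1}\Big[kN(\beta)^{k-1}C(\beta)\,d(G,G')\Big]^2\|x\|^2, \tag{1}$$

where $N(\beta)$ is an upper frame bound for the wavelets and

$$C(\beta)^2=\frac{8(1-\beta)^2(1-\beta+\beta^2)}{(2\beta-\beta^2)^3}.$$

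In this note, we prove a corrected form of (1) for all signals, depths and numbers of scales. The difference of two left-stochastic matrices maps every signal to a vector whose entries sum to zero, and diffusion shrinks such vectors geometrically. The resulting bounds telescope over the dyadic scales. The argument uses no result of AGSN, and no tool beyond the triangle, Cauchy–Schwarz and AM–GM inequalities.

Sections 2 and 3 fix the setting, and Section 4 states the results. Section 5 credits earlier work. Section 6 shows why the printed statement needs correction. Appendix A contains the proofs.

## 2 PRELIMINARIES

**Norms:** Vectors and finite families of vectors carry the Euclidean norm, and matrices carry the induced operator norm. We write $\mathbf 1\in\mathbb R^n$ for the all-ones vector and call $z$ *zero-sum* if $\mathbf 1^{\mathsf T}z=0$.

**Diffusion operator:** This is a nonnegative $n\times n$ matrix $A$ with $\mathbf 1^{\mathsf T}A=\mathbf 1^{\mathsf T}$. It preserves zero-sum vectors.

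**Gap:** Let $0<\beta\le1$ and $r=1-\beta$. We say that $A$ has gap at least $\beta$ if it has a stationary distribution $\pi_A=A\pi_A$ such that

$$\|Ax\|\le r\|x\|\qquad\text{for all }x\perp\pi_A .$$

This is the hypothesis of AGSN's Proposition 4.2, and $\beta$ in (1) is the smaller of the two gaps. We do not assume that $\|A\|\le1$ or that $A$ preserves $\pi_A^\perp$.

## 3 GRAPH DIFFUSION SCATTERING TRANSFORM

### 3.1 WAVELETS AND GRAPH DISTANCE

The wavelet decomposition with $J$ scales is $\Psi_Ax=(\psi_j(A)x)_{0\le j<J}$, where

$$\psi_0(A)=I-A,\qquad \psi_j(A)=A^t-A^{2t}\quad(t=2^{j-1},\ j\ge1).$$

For graphs $G,G'$ with diffusion operators $A,B$, let

$$d(G,G')=\min_\Pi\|A-\Pi B\Pi^{\mathsf T}\|, \tag{2}$$

where $\Pi$ ranges over permutation matrices. Following Gama et al. (2019), we label $G'$ so that the identity attains the minimum. Thus $d(G,G')=\|A-B\|$.

AGSN uses (2) in its proof, although it defines $d$ through the Gram matrices $(A^t)^*A^t$. The two definitions agree at $t=1/2$ for symmetric positive semidefinite operators. Section 6 shows that (1) fails with the Gram distance, and also fails without the labelling convention.

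### 3.2 SCATTERING TRANSFORM

Let $\rho$ be a pointwise $1$-Lipschitz nonlinearity with $\rho(0)=0$, such as the modulus or ReLU. Let $Uy=\mathbf 1^{\mathsf T}y/n$ be mean pooling, so that $\|U\|=n^{-1/2}$. The scattering representation is

$$\Phi_G(x)=\big(U(\rho\Psi_A)^kx\big)_{0\le k<m},$$

where $\Psi_A$, $\rho$ and $U$ act separately on each member of a family of signals.

## 4 GENERAL DIFFUSION KERNELS

Throughout, put

$$\kappa^2=\min\Big\{n,\frac1{1-r^2}\Big\},\qquad q=1+nr^2,\qquad K^2=\frac{\kappa^2}{16\beta^2}\Big(25r^2+\frac{41}{n}\Big).$$

### 4.1 DIFFUSION POWERS AND WAVELETS

The following estimates take the place of spectral theory.

**Proposition 4.1** *Let $A$ have gap at least $\beta$. For all integers $a\ge0$ and $t\ge1$:*

*(i) $\|A^az\|\le\kappa r^a\|z\|$ for every zero-sum $z$;*

*(ii) $\|A^a\|\le\sqrt q$;*

*(iii) $\|A^a-A^{a+t}\|\le\sqrt{q+2r}\;r^a$.*

Appendix A.1 proves these estimates. It also obtains an upper frame bound that depends only on $\beta$:

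$$\|\Psi_A\|^2\le\frac{N_0(\beta)}{1-r^2},\qquad N_0(\beta)=(1+r)^2+\sum_{t=1,2,4,\dots}(r^t+r^{2t})^2. \tag{3}$$

We allow $N(\beta)$ in (1) to be *any* constant for which the upper frame inequality $\|\Psi_Ax\|^2\le N(\beta)\|x\|^2$ holds throughout the class. AGSN asks for this inequality on $\pi_A^\perp$, and it extends to all $x$ because $\Psi_A\pi_A=0$. Necessarily $N(\beta)\ge1$, since the symmetric two-node operator with eigenvalues $1,-r$ has $\|\psi_0\|=1+r$.

### 4.2 STABILITY ANALYSIS

We first compare the two wavelet decompositions.

**Lemma 4.1** *If $A$ and $B$ have gap at least $\beta$, then for every $J$,*

$$\|\Psi_A-\Psi_B\|\le\sqrt n\,K\,\|A-B\|.$$

See Appendix A.2 for the proof. Mean pooling cancels the factor $\sqrt n$, which leads to the main result.

**Theorem 4.1** *Let the diffusion operators $A,B$ of $G,G'$ have gap at least $\beta$, and suppose $\|\Psi_A\|^2,\|\Psi_B\|^2\le N$. For every $x\in\mathbb R^n$,*

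$$\|\Phi_G(x)-\Phi_{G'}(x)\|^2\le\sum_{k=1}^{m-1}\Big[kN^{(k-1)/2}K\,d(G,G')\Big]^2\|x\|^2. \tag{4}$$

*In particular, (1) holds whenever $n(1-\beta)^2\ge6$ or $\beta\le1/14$. For all $n$ and $\beta$, it holds with $(1-\beta)^2$ replaced by $\max\{(1-\beta)^2,6/n\}$ in $C(\beta)^2$.*

The proof is in Appendix A.3. Inequality (4) also halves the exponent of $N$ in (1).

We do not claim the printed constant in the remaining range, where $nr^2<6$ and $\beta>1/14$. In that range $K=O(n^{-1/2})$ with an absolute implied constant. Section 6 shows that this order is optimal and that the range contains counterexamples to (1).

### 4.3 COMPARISON OF THE ARGUMENTS

The argument in AGSN has three analytic steps. It bounds the frame by complexification and a functional equation in the eigenvalues. It compares matrix powers by integrating along a path. It then evaluates a series by integrating and differentiating twice. Here these steps are replaced by an estimate for the angle between $\pi_A$ and $\mathbf 1$, an algebraic identity, and a telescoping sum.

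The replacement also closes a gap. AGSN proves its estimate on powers for matrices of norm less than $1$, then applies it on $\{\pi_A,\pi_B\}^\perp$. In general, none of $A$, $B$ and $\rho$ preserves that subspace. Lemma 4.1 holds on all of $\mathbb R^n$.

## 5 RELATED WORKS

The closest predecessor is Gama et al. (2019), whose strategy AGSN follows. The passage from a wavelet bound to a network bound, one layer at a time, is theirs, and we retain it. Perlmutter et al. (2019) treat asymmetric operators that are similar to symmetric ones, by transferring estimates to weighted inner products. Chew et al. (2022) work with self-adjoint operators on measure spaces. Koke & Kutyniok (2022) obtain Frobenius-norm stability for general filters of normal operators. Tran & Nguyen (2025) appears from its abstract to be a later version of AGSN. We have not seen its full text, and our corrections concern only the manuscript.

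Expanding $A^t-B^t$ and using contraction on zero-sum vectors is a standard method in Markov chain perturbation theory. See Mitrophanov (2005) and Rudolf & Schweizer (2018, proof of Theorem 3.1). What we add is the derivation of the required Euclidean estimates from AGSN's hypothesis, together with the dyadic summation that recovers its constant.

## 6 COUNTEREXAMPLES

Take $\rho=|\cdot|$, $m=2$ and $0<r<1$. Let $A_\lambda=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^{\mathsf T}/n$. For even $n$ and a zero-sum $x\in\{\pm1\}^n$, we have $U\rho\psi_0(A_\lambda)x=1-\lambda$.

**The constant:** The operators $A_r$ and $A_0$ are at distance $r$, and their smaller gap is $\beta$. The coefficients above differ by $r$, while $\|x\|=\sqrt n$. Any valid replacement for $C(\beta)$ is therefore at least $n^{-1/2}$. If $nr^2\le1/10$, however, then $r^2\le1/20$ and

$$nC(\beta)^2\le0.8/0.95^3<1,$$

so (1) fails.

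**The distance:** For $n=2$, the diffusion operators $A_r$ and $A_{-r}$ have the same Gram matrix at every time. Their Gram distance is zero, but their coefficients are $1-r$ and $1+r$.

**The labelling:** Let $n=2$ and $A=\pi\mathbf 1^{\mathsf T}$ with $\pi=(2/3,1/3)^{\mathsf T}$, which has gap $2/3$. Obtain $B$ by exchanging the two nodes, so that (2) vanishes. If $x=(1,0)^{\mathsf T}$ is used on both graphs without aligning them, the coefficients $U\rho\psi_0x$ are $1/3$ and $2/3$.

**The frame bound:** AGSN's appendix proposes the value $N(\beta)=N_0(\beta)$. This is valid for doubly stochastic operators (Appendix A.1), but not in general. Let $n\ge2$ be a power of two, and put

$$\lambda=1-1/n,\qquad P=e_1\mathbf 1^{\mathsf T},\qquad A=\lambda I+(1-\lambda)P.$$

For unit $x\perp e_1$ we have $\|Ax\|^2\le\lambda^2+(n-1)/n^2=\lambda$. Taking $r^2=\lambda$ gives $N_0(\beta)=O(\log n)$. Yet the wavelet

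$$A^n-A^{2n}=(\lambda^n-\lambda^{2n})(I-P)$$

has norm at least $\frac3{16}\sqrt{n-1}$. By continuity, the failure persists when $e_1$ is replaced by a nearby positive distribution, which makes the graph connected. We therefore define $N(\beta)$ by the frame inequality, as the statement of AGSN's Proposition 4.2 does.

## 7 CONCLUSIONS

Stability of scattering with left-stochastic kernels follows from the decay of zero-sum vectors and a telescoping sum over scales. The argument covers non-normal operators with different stationary distributions. It recovers AGSN's inequality apart from a necessary correction of order $1/n$. We have not determined the best numerical constant in that correction.

## REFERENCES

AGSN. *Graph Scattering Networks with Adaptive Diffusion Kernel.* Manuscript.

J. Chew, M. Hirn, S. Krishnaswamy, D. Needell, M. Perlmutter, H. Steach, S. Viswanath and H.-T. Wu. Geometric scattering on measure spaces. arXiv:2208.08561, 2022.

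R. Coifman and M. Maggioni. Diffusion wavelets. *Applied and Computational Harmonic Analysis* 21(1), 2006.

F. Gama, A. Ribeiro and J. Bruna. Diffusion scattering transforms on graphs. *ICLR*, 2019. arXiv:1806.08829.

F. Gao, G. Wolf and M. Hirn. Geometric scattering for graph data analysis. *ICML*, 2019. arXiv:1810.03068.

C. Koke and G. Kutyniok. Graph scattering beyond wavelet shackles. *NeurIPS*, 2022. arXiv:2301.11456.

S. Mallat. Group invariant scattering. *Communications on Pure and Applied Mathematics* 65(10), 2012.

A. Yu. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. *Journal of Applied Probability* 42(4), 2005.

M. Perlmutter, A. Tong, F. Gao, G. Wolf and M. Hirn. Understanding graph neural networks with generalized geometric scattering transforms. arXiv:1911.06253, 2019.

D. Rudolf and N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli* 24(4A), 2018.

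T. V. Tran and H. S. Nguyen. Learnable diffusion for wavelets in scattering networks: towards both interpretability and performance in graph representation learning. *ECML-PKDD*, 2025.

# A APPENDIX

## A.1 PROOF FOR PROPOSITION 4.1

**Proof:** Let $v=\pi_A/\|\pi_A\|$ and $Q=I-vv^{\mathsf T}$, so that $\|AQ\|\le r$. Since $Av=v$, we have $QA=QAQ$, and hence $\|QA^a\|\le r^a$.

(i) Put $u=\mathbf 1/\sqrt n$ and $c=\langle u,v\rangle$. As $v$ is a nonnegative unit vector, $c\ge n^{-1/2}$. Also

$$1-c^2=\|u^{\mathsf T}Q\|^2=\|u^{\mathsf T}AQ\|^2\le r^2,$$

so $c\ge1/\kappa$. For zero-sum $z$ we have $\langle z,v\rangle^2=\langle z,v-cu\rangle^2\le(1-c^2)\|z\|^2$, and therefore

$$\|z\|\le\kappa\|Qz\|. \tag{5}$$

Apply (5) to the zero-sum vector $A^az$.

(ii) The case $a=0$ is clear. For $a\ge1$, the columns of $A^{a-1}$ are probability vectors, so $\|A^{a-1}\|\le\sqrt n$ and $\|A^aQ\|\le\sqrt n\,r$. By Cauchy–Schwarz,

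$$\|A^ax\|\le|\langle x,v\rangle|+\sqrt n\,r\|Qx\|\le\sqrt q\,\|x\|.$$

(iii) For a unit vector $y\perp v$,

$$\|y-A^ty\|^2=1-2\langle y,QA^ty\rangle+\|A^tQy\|^2\le1+2r+nr^2=q+2r.$$

Now use $A^a-A^{a+t}=(I-A^t)QA^a$. ∎

For (3), the range of $A^a-A^b$ is zero-sum, so (5) gives $\|A^a-A^b\|\le\kappa(r^a+r^b)$. Summing squares over the wavelets yields $\|\Psi_A\|^2\le\kappa^2N_0(\beta)$. If $A$ is doubly stochastic, then $v=u$ and $\kappa$ can be replaced by $1$.

## A.2 PROOF FOR LEMMA 4.1

**Proof:** Assume $r>0$; the case $r=0$ follows by letting $r\downarrow0$. Put

$$E=A-B,\qquad\delta=\|E\|,\qquad s_t=1+r+\dots+r^{t-1}.$$

The range of $E$ is zero-sum, so $\|A^aE\|\le\kappa r^a\delta$ by Proposition 4.1(i).

For $t=2^{j-1}$, the identity $A^t-B^t=\sum_{a+b=t-1}A^aEB^b$ gives

$$\begin{aligned}\psi_j(A)-\psi_j(B)&=(A^t-B^t)(I-B^t)-A^t(A^t-B^t)\\&=\sum_{a+b=t-1}\big[A^aE(B^b-B^{b+t})-A^{a+t}EB^b\big].\end{aligned}$$

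By Proposition 4.1(ii) and (iii) for $B$, this has norm at most $\kappa\delta w_t$, where

$$w_t=\sqrt{q+2r}\;t\,r^{t-1}+\sqrt q\;r^ts_t.$$

AM–GM gives $t^2r^{t-1}\le s_t^2$, and $s_{2t}=(1+r^t)s_t$. With $L=\frac{q+2r}{2r}+q$, Cauchy–Schwarz therefore yields

$$w_t^2\le L\big(2t^2r^{2t-1}+r^{2t}s_t^2\big)\le L(2r^t+r^{2t})s_t^2=L\big(s_{2t}^2-s_t^2\big).$$

These bounds telescope over $t=1,2,4,\dots$. Since $s_1=1$, $s_t\le1/\beta$ and $1-\beta^2=r(2-r)$,

$$1+\sum_tw_t^2\le1+L\Big(\frac1{\beta^2}-1\Big)=\frac{1+q(\frac12+r)(2-r)}{\beta^2}\le\frac{1+\frac{25}{16}q}{\beta^2}.$$

Finally, $\psi_0(A)-\psi_0(B)=-E$ and $\kappa\ge1$, so

$$\|\Psi_A-\Psi_B\|^2\le\kappa^2\delta^2\Big(1+\sum_tw_t^2\Big)\le nK^2\delta^2.\qquad∎$$

## A.3 PROOF FOR THEOREM 4.1

**Proof:** The maps $\rho\Psi_A$ and $\rho\Psi_B$ fix $0$ and are $\sqrt N$-Lipschitz on families of signals. By Lemma 4.1, their values at any family $y$ differ by at most $\sqrt nK\,d(G,G')\|y\|$.

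Pass from $(\rho\Psi_A)^kx$ to $(\rho\Psi_B)^kx$ by changing one layer at a time. In each of the $k$ changes, the other $k-1$ layers contribute a factor of at most $\sqrt N$ each. Since $\|U\|=n^{-1/2}$,

$$\|U(\rho\Psi_A)^kx-U(\rho\Psi_B)^kx\|\le kN^{(k-1)/2}K\,d(G,G')\|x\|.$$

The terms with $k=0$ coincide, so squaring and summing proves (4).

To compare with (1), take $N=N(\beta)\ge1$ and write $h=1/(1-r^2)$. Since $4(1-\beta+\beta^2)\ge(2-\beta)^2$ and $\kappa^2=\min\{n,h\}$,

$$16\beta^2C(\beta)^2\ge32r^2h,\qquad16\beta^2K^2\le25r^2h+41\min\{1,h/n\}.$$

Thus $K\le C(\beta)$ if $nr^2\ge6$ or $r^2h\ge6$. The latter holds for $\beta\le1/14$, where $r^2h\ge169/27$. The last assertion follows in the same way from $25r^2+41/n\le32\max\{r^2,6/n\}$. ∎
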